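\documentclass[11pt, a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Ybox}{Y_{\mathrm{box}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}

\title{Sharp Log-Timescale Perturbation Bounds for Whole\\
Channels of Selective State Space Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A certificate for a Mamba model on streaming data must control the effect of a small
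change of the timescale at every sequence length. Humphries and Midgley recently did this for one
real scalar cell. If each timescale changes by at most a factor $e^{\rho}$, the state moves by at
most $2(e^{\rho}-1)$ times its range. They name complex transitions and tighter certificates as
next steps. In this paper, we find the limits of their bound in both directions. We take a whole
channel with any fixed stable state matrix and compare the change of its readout with the true range
of that readout. The worst ratio is governed by one number $\Omega$, computed from the eigenvalues.
We prove that it equals $(1+o(1))\,2\sin(\min(\Omega\rho,\pi)/2)$ as $\Omega\to\infty$ with the
damping ratios bounded below, uniformly in $\rho$ and in the number $N$ of states. Real spectra have
$\Omega\le N$, Mamba's initial decay rates have $\Omega\approx0.805N$, and geometric rates have
bounded $\Omega$. A relative change of order $1/N$ can therefore move a readout across almost its
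whole range. For every stable matrix the ratio is at least of order $\min(1,\Omega\rho)$, and light
damping can add one logarithmic factor but no more. Finally, suppose that the cell-by-cell range of
a real diagonal channel is $e^{\Lambda}$ times its true range. The existing certificate then has
slope $2e^{\Lambda}$ in units of the true range. We show that the best possible slope is
$(2/\pi+o(1))\Lambda$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A selective state space model that reads a stream recomputes its timescale from each input
\cite{gu}. A small change of the inputs thus changes the speed at which the model runs, and it does
so at an unbounded number of steps. We determine how far this can move the readout of one channel,
the group of states that share a timescale.

The closest earlier result is Theorem~3 of Humphries and Midgley \cite{hm}. It concerns a cell, a
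single real state with range $[-M,M]$, and two runs whose timescales satisfy the log condition
$|\log\Delta_t-\log\tilde\Delta_t|\le\rho$. If the runs have the same start and the same forcing,
they differ by at most $2M(e^{\rho}-1)$ at every step. Their Proposition~4 shows that for small
$\rho$ at most a factor of about $2$ can be gained in one cell.

Much more is at stake once the cells are combined. Their certificate adds the cell bounds by the
triangle inequality, so it scales with the sum of the ranges of the cells. The true range of the
readout can be far smaller, because the cells see the same input and can cancel. Their proof also
needs real diagonal transitions, which excludes the complex cells of Mamba-3 \cite{mamba3}. Both
points lead to one question. By what multiple of its true range can a readout move under the log
condition?

We answer this for each stable state matrix $A$. Let $\cG(A,\rho)$ be the largest such multiple
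over all readouts, input sets and lengths. For a matrix with distinct eigenvalues $-a_n$, put
\[
  \Omega=\max_{\omega>0}\ \sum_n\frac{2\omega\re a_n}{|i\omega+a_n|^2},
  \qquad
  \kappa=\max_n\frac{|a_n|}{\re a_n}.
\]
Our main result, Theorems~\ref{thm:upper} and~\ref{thm:lower}, is that
\begin{equation}
\label{eq:law}
  \cG(A,\rho)=\bigl(1+O(\delta)\bigr)\,2\sin\frac{\min(\Omega\rho,\pi)}{2}
  \qquad\text{whenever}\quad
  \delta:=\sqrt{\frac{\kappa\log(e\Omega)}{\Omega}}\le1 .
\end{equation}
The implied constant is absolute. In particular it does not depend on the dimension, on the spread
of the decay rates or on the eigenvectors. Every real spectrum has $\delta\le1$.

The lower bound in~\eqref{eq:law} shows that the cell theorem has no analogue for channels with a
constant that depends only on $\rho$ and vanishes with it. With Mamba's initial decay rates
$1,\dots,N$ and large $N$, a change of the timescale by a factor below $e^{4/N}$ can take a readout
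from almost its largest value to almost its smallest. With rates $q,q^2,\dots,q^N$ for a fixed
$q>1$, the upper bound shows that no readout moves by more than $O(\rho)$ times its range, however
large $N$ is.

Without any condition on $\delta$, the slope of $\cG$ at $\rho=0$ lies between constant multiples of
$\Omega$ and $\Omega+\kappa\log\kappa$. A construction shows that the second term is needed
(Proposition~\ref{prop:log}). For real diagonal channels we also find how far the certificate of
\cite{hm} can be lowered when the true range is known. Its linear dependence on the amount of
cancellation can be made logarithmic, and the best leading constant is $2/\pi$
(Theorem~\ref{thm:cert}).

The proofs work in the logarithm of the elapsed time. There a change of timescales becomes a slowly
varying shift, and we show that the kernel of the channel behaves like a function of bandwidth
$\Omega$. The sine in~\eqref{eq:law} is the change that a shift by $\rho$ causes in a wave of that
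frequency.

Section~\ref{sec:setting} defines the channel and reduces the problem to integrals.
Section~\ref{sec:bound} proves the upper bound and states the lower bounds, and
Section~\ref{sec:cert} treats certificates. Appendix~\ref{app:lower} contains the constructions.

\section{Setting}
\label{sec:setting}

All constants implied by $O(\cdot)$, $\lesssim$ and $\gtrsim$ are absolute. We write
\[
  S(x)=2\sin\bigl(\min(x,\pi)/2\bigr),\qquad x\ge0 .
\]
This function is nondecreasing, concave and $1$-Lipschitz, and $2x/\pi\le S(x)\le x$ on $[0,\pi]$.

\subsection{The selective channel}

Let $A\in\R^{N\times N}$ be Hurwitz, so that its eigenvalues have negative real part. We do not
assume that it is diagonalisable. A complex cell is a real $2\times2$ block. With the exact
zero-order hold, a channel computes
\begin{equation}
\label{eq:zoh}
  h_t=e^{\Delta_tA}h_{t-1}+\int_0^{\Delta_t}e^{sA}v_t\,ds,\qquad h_{-1}=0,
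\end{equation}
where $\Delta_t>0$ is the timescale and $v_t=B_tu_t$ is the forcing. We let $v_t$ range over a
nonempty compact set $V\subset\R^N$ with $V=-V$, which we call the input set.

For a readout vector $C\in\R^N$ we define the range and the gap by
\[
  Y=\sup|C^{\top}h_t|,\qquad G(\rho)=\sup|C^{\top}(h_t-\tilde h_t)| .
\]
The first supremum is over all lengths and all runs. The second is over all lengths and all pairs of
runs with the same forcing that satisfy the log condition at every step. Only the last readout vector
enters the output at a given step, so a bound for every $C$ also covers an input-dependent $C_t$. If
the forcings differ, with $\tilde v_t\in V$ and $v_t-\tilde v_t\in\eta V$, linearity bounds the change
by $\eta Y+G(\rho)$. Thus $G(\rho)$ plays the part of the time-warp term of \cite{hm}. We study the
relative gap
\[
  \cG(A,\rho)=\sup\{G(\rho)/Y:\ C,\ V\text{ with }Y>0\}.
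\]
It is nondecreasing in $\rho$ and at most $2$.

\subsection{The integral form}

We call $k(s)=e^{sA^{\top}}C$ the kernel and measure it in the seminorm
$\|z\|=\max_{v\in V}|z^{\top}v|$ on $\mathbb{C}^N$. A warp is an increasing bijection $\phi$ of
$[0,\infty)$ with finitely many linear pieces, whose slopes lie in $[e^{-\rho},e^{\rho}]$. The
dilations $(T_rf)(s)=e^{r}f(e^{r}s)$ form a group of isometries of $L^1(0,\infty)$.

\begin{lemma}[Integral form]
\label{lem:integral}
We have $Y=\int_0^\infty\|k(s)\|\,ds$, and for $|r|\le\rho$
\[
  \int_0^\infty\|(T_rk-k)(s)\|\,ds\ \le\ G(\rho)\ \le\
  \sup_{\phi}\int_0^\infty\|\phi'(s)k(\phi(s))-k(s)\|\,ds .
\]
\end{lemma}

\begin{proof}
We use the change of time variable of \cite[Appendix~B]{hm}. Put $s_0=0$ and
$s_{j+1}=s_j+\Delta_{t-j}$. Unrolling~\eqref{eq:zoh} gives
\begin{equation}
\label{eq:unroll}
  C^{\top}h_t=\sum_{j=0}^{t}\int_{s_j}^{s_{j+1}}k(s)^{\top}v_{t-j}\,ds .
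\end{equation}
Let $\phi$ map each $[s_j,s_{j+1}]$ linearly onto the corresponding interval of the perturbed run and
have slope $1$ afterwards. Then $C^{\top}\tilde h_t$ is~\eqref{eq:unroll} with $\phi'(s)k(\phi(s))$ in
place of $k(s)$. This gives the upper bounds on $Y$ and $G(\rho)$. For the lower bounds we take
constant timescales $\Delta$ and $e^{r}\Delta$ and choose each $v_{t-j}$ to maximise its own term. We
let $t\to\infty$ and then $\Delta\to0$.
\end{proof}

\subsection{The log-bandwidth}

Let $-a_1,\dots,-a_m$ be the roots of the minimal polynomial of $A$, with multiplicity, and write
$a_n=e^{y_n+i\beta_n}$ with $|\beta_n|<\pi/2$. The list is closed under conjugation. We put
\begin{equation}
\label{eq:Q}
  q_n(y)=\frac{2e^{y}\re a_n}{|ie^{y}+a_n|^2}=\frac{\cos\beta_n}{\cosh(y-y_n)+\sin\beta_n},
  \qquad Q=\sum_{n=1}^{m}q_n,\qquad \Omega=\max_{y\in\R}Q(y),
\end{equation}
and call $\Omega$ the log-bandwidth of $A$. As above, $\kappa=\max_n\sec\beta_n$ is the inverse of the
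smallest damping ratio. We also write $\ell=\log(e\Omega)$ and $\delta=\sqrt{\kappa\ell/\Omega}$.
Multiplying $A$ by a positive number shifts $Q$ and leaves $\Omega$, $\kappa$ and $\cG$ unchanged.
The maximum of $q_n$ is $\sec\beta_n-\tan\beta_n$, so conjugate symmetry gives
\begin{equation}
\label{eq:range}
  1\le\kappa\le\Omega\le\sum_n\sec\beta_n\le\kappa N .
\end{equation}
We also have $\pi/2-|\beta_n|\ge\cos\beta_n\ge1/\kappa$.

Let $\cE$ be the space of complex solutions of $\prod_n(d/ds+a_n)f=0$. It contains $k^{\top}v$ for
every $v$. Conversely, there is a real $B$ for which $B,AB,\dots,A^{m-1}B$ are linearly independent.
The derivatives of $C^{\top}e^{sA}B$ of orders $0,\dots,m-1$ at $s=0$ can then be prescribed through
$C$, so every real $f\in\cE$ has this form. Lemma~\ref{lem:integral} with $V=\{B,-B\}$ gives
\begin{equation}
\label{eq:test}
  \|T_rf-f\|_1\le\cG(A,\rho)\,\|f\|_1\qquad(f\in\cE,\ |r|\le\rho).
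\end{equation}
For complex $f$ we obtain~\eqref{eq:test} by applying it to $\re(e^{i\theta}f)$ and using
$\int_0^{2\pi}|\re(e^{i\theta}z)|\,d\theta=4|z|$.

\section{A sharp bound at every length}
\label{sec:bound}

We first bound the growth of the kernel when time is rotated into the complex plane. We then turn
this growth rate into a bound on the gap.

\subsection{The rotation lemma}

The Blaschke product $\cB(z)=\prod_n(z-a_n)/(z+a_n)$ satisfies
$|\cB(\bar z)|=|\cB(z)|=1/|\cB(-z)|$. Lemma~\ref{lem:blaschke} shows that $Q$ is its rate of growth
away from the imaginary axis.

\begin{lemma}[Growth of the Blaschke product]
\label{lem:blaschke}
For $y\in\R$ and $0\le\theta\le1/(4\kappa)$,
\[
  \bigl|\log|\cB(ie^{y+i\theta})|-\theta Q(y)\bigr|\le4\kappa^2\theta^3Q(y).
\]
If $Q(0)=\Omega$, then $Q(y)\ge\Omega e^{-\kappa^2y^2}$ for every $y$.
\end{lemma}

\begin{proof}
Put $z=ie^{y+i\theta}$, $\chi_n=\cosh(y-y_n)$ and $x=\kappa^2\theta^2\le1/16$. Then
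\[
  \frac{|z-\bar a_n|^2}{|z+a_n|^2}
  =\frac{\chi_n+\sin(\beta_n+\theta)}{\chi_n+\sin(\beta_n-\theta)}=\frac{1+p_n}{1-p_n},
  \qquad p_n=\frac{\cos\beta_n\sin\theta}{\chi_n+\sin\beta_n\cos\theta},
\]
so $\log|\cB(z)|=\sum_n\artanh p_n$. We have
$\chi_n+\sin\beta_n\ge\frac12\cos^2\beta_n\ge1/(2\kappa^2)$, and hence $q_n\le2\kappa$. Since
$1-\cos\theta\le\theta^2/2$, the denominator of $p_n$ differs from that of $q_n$ by at most a fraction
$x$. It follows that $(1-2x)\theta q_n\le p_n\le\theta q_n/(1-x)$ and $p_n^2\le5x<1/3$. In this range
$p\le\artanh p\le p(1+p^2/2)$, and $(1+5x/2)/(1-x)\le1+4x$ gives the first claim.

For the second claim, $1+\chi_n\sin\beta_n\le\chi_n+\sin\beta_n$ gives
\[
  (\log q_n)''=-\frac{1+\chi_n\sin\beta_n}{(\chi_n+\sin\beta_n)^2}\ge-2\kappa^2 .
\]
Each $q_n(y)e^{\kappa^2y^2}$ is therefore log-convex, so $Q(y)e^{\kappa^2y^2}$ is convex. Its
derivative vanishes at $0$, where it thus takes its minimum $\Omega$.
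\end{proof}

The factor in front of the exponential in the next lemma depends only on $\Omega$. This is what keeps
the dimension out of our results.

\begin{lemma}[Rotation of the kernel]
\label{lem:rotation}
For $0<\alpha\le1/(8\kappa)$,
\[
  \int_0^\infty\|k(e^{\pm i\alpha}s)\|\,ds\lesssim\Omega^2e^{\Omega\alpha(1+4\kappa^2\alpha^2)}\,Y .
\]
\end{lemma}

\begin{proof}
We prove a pointwise bound for $f\in\cE$ and then integrate it. Let $R$ be the Laplace transform of
$f$, a rational function with denominator $\prod_n(z+a_n)$ that vanishes at infinity. Put
$\varepsilon=1/(8\Omega)$, $w(s)=\min(s,1/s)^{1/2}$, $I=\int_0^\infty w|f|$ and
\[
  F(z)=\frac{R(z)-R(1)}{\cB(z)}\cdot\frac{\sqrt{-z}}{1-z}.
\]
The sector $|\arg z|\ge\pi/2-\varepsilon$ contains no $a_n$. The function $F$ is analytic in it and
tends to $0$ at the origin and at infinity.

On the two boundary rays, Lemma~\ref{lem:blaschke} gives $|\cB|\ge e^{-1/4}$. There we also have
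$|1-z|\ge(1+|z|)/2$. The bounds $|e^{-zs}-e^{-s}|\le\min(2,|1-z|s)$ and
$|e^{-zs}|=e^{-|z|s\sin\varepsilon}$ then give
\[
  \frac{|z|^{1/2}}{|1-z|}\,|e^{-zs}-e^{-s}|
  \le\min\bigl(2s^{1/2},\ 2|z|^{1/2}e^{-|z|s\sin\varepsilon}+e^{-s}\bigr)
  \lesssim\varepsilon^{-1/2}w(s).
\]
Hence $|F|\lesssim\varepsilon^{-1/2}I$ on the rays, and by the maximum principle in the whole sector.

Let $\mathcal{C}$ consist of the rays $\arg z=\pm(\pi/2+\alpha+\varepsilon)$, oriented upwards. All
poles of $R$ lie to its left. On it and to its left,
$|\exp(ze^{\pm i\alpha})|\le e^{-|z|\sin\varepsilon}$. The residue theorem gives
\[
  f(e^{\pm i\alpha})=\frac{1}{2\pi i}\int_{\mathcal{C}}\bigl(R(z)-R(1)\bigr)\exp(ze^{\pm i\alpha})\,dz .
\]
Since $\alpha+\varepsilon\le1/(4\kappa)$ and $\Omega\varepsilon=1/8$, Lemma~\ref{lem:blaschke} gives
$|\cB|\lesssim P:=e^{\Omega\alpha(1+4\kappa^2\alpha^2)}$ on $\mathcal{C}$. Therefore
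\[
  |f(e^{\pm i\alpha})|\lesssim\varepsilon^{-1/2}PI\int_0^\infty(x^{-1/2}+x^{1/2})e^{-x\sin\varepsilon}\,dx
  \lesssim\Omega^2PI .
\]

For $\tau>0$ and $v\in V$ we apply this to $f(s)=k(\tau s)^{\top}v$. This function belongs to the
space $\cE$ of the matrix $\tau A$, which has the same $\Omega$ and $\kappa$. Taking the maximum over
$v$ gives $\|k(e^{\pm i\alpha}\tau)\|\lesssim\Omega^2P\int_0^\infty w(s)\|k(\tau s)\|\,ds$. We
integrate over $\tau$ and use $\int_0^\infty w(s)\,ds/s=4$.
\end{proof}

\subsection{The warp lemma}

A function of bandwidth $\sigma$ changes by at most $S(\sigma\rho)$ times its norm under a shift by
$\rho$ \cite[Chapter~11]{boas}. Lemma~\ref{lem:warp} adapts the classical interpolation proof of this
inequality to kernels that are controlled only in a strip and to shifts that vary.

\begin{lemma}[From rotations to warps]
\label{lem:warp}
Let $0<\alpha<\pi/2-\max_n|\beta_n|$, and suppose that
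$\int_0^\infty\|k(e^{\pm i\alpha}s)\|\,ds\le LY$. For every $\sigma\ge\pi/\alpha$ and $\rho>0$,
\[
  G(\rho)\le\Bigl[S(\sigma\rho)+O\bigl(\rho\log\sigma+\rho Le^{-\sigma\alpha}/\alpha\bigr)\Bigr]Y .
\]
\end{lemma}

\begin{proof}
We have $\sigma>2$, and we may assume $\sigma\rho<\pi$ because $G\le2Y$. The function
$g(z)=e^{z}k(e^{z})$ is entire and bounded on $|\im z|\le\alpha$, with $\int\|g(x)\|\,dx=Y$ and
$\int\|g(x\pm i\alpha)\|\,dx\le LY$.

Fix a warp $\phi$ and use $x=\frac12\log(s\phi(s))$ as the variable, so that $s=e^{x-b(x)}$ and
$\phi(s)=e^{x+b(x)}$. Then $|b|\le\rho/2$. Since $(1+b')/(1-b')=s\phi'(s)/\phi(s)$ lies in
$[e^{-2\rho},e^{2\rho}]$, we also have $|b'|\le\tanh\rho$. The integral of Lemma~\ref{lem:integral}
becomes
\begin{equation}
\label{eq:shift}
  \int\|(1+b')g(x+b)-(1-b')g(x-b)\|\,dx\le\int\|g(x+b)-g(x-b)\|\,dx+O(\rho)Y,
\end{equation}
where we used $|b'|\lesssim\rho(1\pm b')$ and $\int(1\pm b')\|g(x\pm b)\|\,dx=Y$.

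For fixed $x$ and $b$ we integrate
\[
  z\mapsto\frac{2b\cos(\sigma b)\,g(x+z)}{(z^2-b^2)\cos(\sigma z)}
\]
around the rectangles $|\im z|\le\alpha$, $|\re z|\le j\pi/\sigma$, and let $j\to\infty$. With
$u_j=(j+\frac12)\pi$, the residues give
\begin{equation}
\label{eq:interp}
  g(x+b)-g(x-b)=\sum_{j\in\mathbb{Z}}(-1)^jc_j(\sigma b)\,g(x+u_j/\sigma)+D(x,b),
  \qquad c_j(u)=\frac{2u\cos u}{u_j^2-u^2},
\end{equation}
where $D$ comes from the two horizontal lines. On these lines
$|\cos\sigma z|\ge\sinh\sigma\alpha\gtrsim e^{\sigma\alpha}$, and $|z^2-b^2|\ge\frac34|z|^2$ because
$|b|\le\alpha/2$. Hence
\[
  \|D(x,b)\|\lesssim\rho e^{-\sigma\alpha}\sum_{\pm}\int\frac{\|g(x+y\pm i\alpha)\|}{y^2+\alpha^2}\,dy,
\]
and $D$ contributes $O(\rho Le^{-\sigma\alpha}/\alpha)Y$ to~\eqref{eq:shift}.

The sum in~\eqref{eq:interp} contributes at most
$\int\|g(y)\|\sum_j|c_j(\sigma b(y-u_j/\sigma))|\,dy$. For $|u|<\pi/2$ every $c_j(u)$ has the sign of
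$u$, so the partial fraction expansion of the tangent gives $\sum_j|c_j(u)|=2\sin|u|$. In the same
range $|c_j'(u)|\lesssim u_j^{-2}$, the singularities at $\pm\pi/2$ being removable. Our bounds on $b$
and $b'$ give $\sigma|b(y-u_j/\sigma)-b(y)|\le\rho\min(\sigma,|u_j|)$. Therefore
\[
  \sum_j|c_j(\sigma b(y-u_j/\sigma))|
  \le2\sin|\sigma b(y)|+O(\rho)\sum_j\frac{\min(\sigma,|u_j|)}{u_j^2}
  \le S(\sigma\rho)+O(\rho\log\sigma). \qedhere
\]
\end{proof}

\subsection{The channel theorem}

\begin{theorem}[Channel bound]
\label{thm:upper}
For every Hurwitz $A$ and every $\rho>0$ we have $\cG(A,\rho)\lesssim(\Omega+\kappa\log\kappa)\rho$.
If $\delta\le1$, then $\cG(A,\rho)\le(1+O(\delta))\,S(\Omega\rho)$.
\end{theorem}

\begin{proof}
We combine Lemmas~\ref{lem:rotation} and~\ref{lem:warp} with
\[
  \alpha=\frac{\min(\delta,1)}{8\kappa},\qquad
  \sigma=\Omega(1+4\kappa^2\alpha^2)+\frac{4\ell}{\alpha}\ge\frac{\pi}{\alpha}.
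\]
By~\eqref{eq:range}, $\min(\delta,1)\ge\kappa/\Omega$, so $1/\alpha\le8\Omega$ and
$Le^{-\sigma\alpha}/\alpha\lesssim\Omega^3e^{-4\ell}\le1$. Hence
$\cG\le S(\sigma\rho)+O(\rho\log\sigma)\lesssim\sigma\rho$.

If $\delta\le1$, then $4\ell/\alpha=32\delta\Omega$, so $\sigma=\Omega(1+O(\delta))$ and
$\log\sigma\lesssim\ell\le\delta\Omega$. This gives $\cG\le S(\Omega\rho)+O(\delta\Omega\rho)$, which
is the second claim for $\Omega\rho\le\pi$. For larger $\rho$ that claim follows from $\cG\le2$. If
$\delta>1$, then $\sigma\lesssim\Omega+\kappa\ell$, and
$\kappa\ell=\kappa\log(e\Omega/\kappa)+\kappa\log\kappa\le\Omega+\kappa\log\kappa$. The first claim
thus holds in both cases.
\end{proof}

The matching lower bound holds for each matrix separately.

\begin{theorem}[Lower bound]
\label{thm:lower}
For every Hurwitz $A$ and every $\rho>0$,
\[
  \cG(A,\rho)\ge(1-O(\delta))\,S(\Omega\rho)
  \qquad\text{and}\qquad
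  \cG(A,\rho)\gtrsim\min(1,\Omega\rho).
\]
Both bounds hold already with fixed vectors $B$ and $C$, inputs $u_t=\pm1$ and a constant timescale
in each run.
\end{theorem}

The construction (Appendix~\ref{app:main}) starts from a lightly damped oscillation at the frequency
where $Q$ peaks. The space $\cE$ approximates this oscillation and its nearby dilates very well. We
superpose the dilates so that the result oscillates in log-time at a frequency just below $\Omega$. A
dilation by $e^{\rho}$ then acts almost as multiplication by $e^{i\Omega\rho}$.

Some condition on the damping is necessary for~\eqref{eq:law}, because the term $\kappa\log\kappa$ of
Theorem~\ref{thm:upper} can dominate. We prove this in Appendix~\ref{app:log}.

\begin{proposition}[Light damping]
\label{prop:log}
There is a sequence of Hurwitz matrices with $\kappa\to\infty$, $\Omega\lesssim\kappa$ and
$\liminf_{\rho\to0}\cG(A,\rho)/\rho\gtrsim\kappa\log\kappa$.
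\end{proposition}

\subsection{Comparison with Humphries and Midgley}

When $A$ is real diagonal and $V$ is a box, the cells can be driven independently. The range $Y$ is
then the sum of their ranges weighted by $|C_n|$, and \cite[Theorem~3]{hm} gives
$G(\rho)\le2(e^{\rho}-1)Y$ for any decay rates. For general input sets the decay rates matter.

\begin{corollary}[Four spectra]
\label{cor:spectra}
Let $N\ge2$ and $\delta_N=\sqrt{(\log N)/N}$.
\begin{enumerate}
\item[(i)] The supremum of $\cG(A,\rho)$ over $N\times N$ Hurwitz matrices with real spectrum is
$(1+O(\delta_N))S(N\rho)$, and so is the supremum over diagonal ones.
\item[(ii)] For $A=-\operatorname{diag}(1,\dots,N)$ we have
$\cG(A,\rho)=(1+O(\delta_N))S(\gamma N\rho)$, where $\gamma=\max_{x>0}x\log(1+x^{-2})\approx0.805$.
\item[(iii)] For $A=-\operatorname{diag}(q,\dots,q^N)$ with $q>1$ we have
$\cG(A,\rho)\lesssim(1+1/\log q)\rho$.
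\item[(iv)] For one complex cell with eigenvalues $-\lambda\pm i\nu$ we have
$\cG(A,\rho)\gtrsim\min(1,|\nu|\rho/\lambda)$.
\end{enumerate}
\end{corollary}

\begin{proof}
A real spectrum has $\kappa=1$, $\delta\le1$ and $\Omega\le N$. For $N\rho\le\pi$,
Theorem~\ref{thm:upper} gives
$\cG\le S(\Omega\rho)+O(\rho\sqrt{\Omega\ell})\le(1+O(\delta_N))S(N\rho)$, and otherwise
$S(N\rho)=2$. As $N$ distinct rates tend to a common value, $\Omega$ tends to $N$, and
Theorem~\ref{thm:lower} completes (i). In (ii) and (iii) the terms of $Q$ are unimodal in $n$ and at
most $1$, so we can compare the sum with an integral. This gives
$Q(\log\omega)=\omega\log(1+N^2/\omega^2)+O(1)$ in (ii) and $Q\le1+\pi/\log q$ in (iii). Part~(iv)
follows from $\Omega\ge\kappa\ge|\nu|/\lambda$.
\end{proof}

The matrix in (ii) is Mamba's real initialisation \cite{gu}. Since $4\gamma>\pi$, its relative gap at
$\rho=4/N$ tends to $2$. The two readouts then lie near opposite ends of $[-Y,Y]$. Part~(iv) shows
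that an extension of the cell theorem to complex cells must pay for the ratio of rotation to decay.

\subsection{The exponential-Euler step}

Mamba's released code uses $\Delta_tv_t$ in place of the integral in~\eqref{eq:zoh}
\cite[Section~3.1]{mamba3}. This replaces each integral in~\eqref{eq:unroll} by its left-endpoint
rule. If all timescales are at most $\Delta_{\mathrm{hi}}$, the readout changes by at most
$\Delta_{\mathrm{hi}}\int_0^\infty\|k'\|$, uniformly in the length. Our constructions work with
arbitrarily small timescales. For each $\rho$, the lower bounds therefore also hold for this step in
the limit $\Delta_{\mathrm{hi}}\to0$.

\section{From the channel to a certificate}
\label{sec:cert}

Let $A=-\operatorname{diag}(\lambda_1,\dots,\lambda_N)$. Cell $n$ has radius
$M_n=\max_{v\in V}|v_n|/\lambda_n$, and we call $\Ybox=\sum_n|C_n|M_n\ge Y$ the box range. Carrying
the cell bounds through the readout, as in \cite[Section~4]{hm}, gives
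\begin{equation}
\label{eq:box}
  G(\rho)\le2(e^{\rho}-1)\,\Ybox .
\end{equation}
The true range $Y$ is a one-dimensional integral by Lemma~\ref{lem:integral}. We ask how much a
certificate can gain from knowing it. Let $\cH(\Lambda,\rho)$ be the supremum of $G(\rho)/Y$ over real
diagonal channels of any dimension with $0<\Ybox\le e^{\Lambda}Y$. The bound~\eqref{eq:box} gives
$\cH\le2(e^{\rho}-1)e^{\Lambda}$.

\begin{theorem}[Best certificate from the two ranges]
\label{thm:cert}
For $\Lambda\ge2$ and $\rho>0$,
\[
  S\Bigl(\frac{2}{\pi}(\Lambda-1)\rho\Bigr)\le\cH(\Lambda,\rho)
  \le\Bigl(1+O\Bigl(\frac{\log\Lambda}{\Lambda}\Bigr)\Bigr)S\Bigl(\frac{2}{\pi}\Lambda\rho\Bigr).
\]
\end{theorem}

\begin{proof}
Appendix~\ref{app:cert} proves the lower bound. For the upper bound we take
$\alpha=\pi/2-1/\Lambda$. The triangle inequality gives
$\|k(e^{\pm i\alpha}s)\|\le\sum_n|C_n|M_n\lambda_ne^{-\lambda_ns\cos\alpha}$, whose integral is
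$\Ybox/\cos\alpha$. Lemma~\ref{lem:warp} thus applies with $L=2\Lambda e^{\Lambda}$ and
$\sigma=(\Lambda+\log\Lambda+\pi)/\alpha=2\Lambda/\pi+O(\log\Lambda)$. It gives
$\cH\le S(2\Lambda\rho/\pi)+O(\rho\log\Lambda)$, which is the claim for $2\Lambda\rho/\pi\le\pi$. For
larger $\rho$ we use $\cH\le2$.
\end{proof}

Every real diagonal channel with $Y>0$ therefore satisfies
\[
  G(\rho)\lesssim\rho\,Y\log(e\Ybox/Y),
\]
and no bound in terms of $Y$, $\Ybox$ and $\rho$ can remove the logarithm. The theorem also shows
the price of the extremal readouts for a real diagonal matrix. A readout whose relative gap has slope
of order $\Omega$ must have $\Ybox/Y$ exponentially large in $\Omega$.

\section{Related work}

\paragraph{Bounds on selective scans.}
The log condition, the cell theorem and the alignment of the two time grids are due to Humphries and
Midgley \cite{hm}. They build on Cao et al.\ \cite{cao}, who allow a general Hurwitz matrix and
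perturb the timescale additively. As described in \cite[Appendix~B]{hm}, that bound depends on $\|A\|$
and on the decay constants of $e^{sA}$, and it needs a floor on the timescale to be uniform in the
length. Neither bound is stated relative to the true range of a readout.

\paragraph{Bernstein inequalities.}
Borwein and Erd\'elyi \cite{be-exp} prove $|f'(0)|\le(2N-1)\sup_{[-1,1]}|f|$ for a constant plus $N$
real exponentials. This is the classical source of a factor of order $N$ for real spectra, but it does
not distinguish one spectrum from another. Newman \cite{newman} and Protasov \cite{protasov} bound
unweighted derivatives on the half-line, where the constant scales with the rates. The use of a
Blaschke product inside a contour integral, as in Lemma~\ref{lem:rotation}, follows Newman.

The rational Bernstein inequality \cite{lmr,be-rat} gives
$|R'(i\omega)|\le|\cB'(i\omega)|\,\|R\|_{H^\infty}$, and $\Omega$ is the maximum of
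$\omega|\cB'(i\omega)|$. So $\Omega$ already bounds the effect of a constant dilation in the
$H^\infty$ norm. Sensitivity is also linked to group delay in circuit theory \cite{kishi}. A range
over bounded inputs is instead an $L^1$ norm, and the general comparison of the two norms loses a
factor of order $N$ \cite{boyd}. Our results concern the $L^1$ norm, vector kernels and varying
timescales. Proposition~\ref{prop:log} shows that the two norms can give answers of different order.

\paragraph{Real exponentials and log-time.}
McWhirter and Pike \cite{mcwhirter} analyse the Laplace transform in log-time, where it damps the
frequency $\sigma$ by about $e^{-\pi\sigma/2}$. This is the origin of the constant $2/\pi$ in
Theorem~\ref{thm:cert}. Ran-Milo et al.\ \cite{ranmilo} show that real diagonal models need
exponentially large parameters or dimension to express certain oscillatory maps. Decay rates on a
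logarithmic scale have been proposed for scale-invariant memory \cite{shankar} and for approximating
long-range kernels \cite{ycao}. Corollary~\ref{cor:spectra}(iii) gives a robustness property of that
choice.

\section{Limitations}

The law~\eqref{eq:law} is asymptotic, and we have not computed its absolute constants. For bounded
$\Omega$ it determines the relative gap only up to constant factors. We report no experiments and do
not claim a smaller numerical certificate for the models of \cite{hm}, which have $N=16$. We treat
only the time-warp term and the readout, and not the slack in the other stages of a block.

The relative gap is a worst case over readouts, and it lets timescales and forcings be chosen
independently, as the cell theorem does. A trained model need not come close to it. The matrix $A$ is
fixed, so our upper bounds do not cover the input-dependent rotation rates or the trapezoidal step of
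Mamba-3. When $\delta$ is large, the two theorems leave a factor of at most order $\log\kappa$ for an
individual matrix.

\section{Conclusion}

Under the log condition, the worst change of a readout relative to its range is set by the
log-bandwidth of the state matrix. It follows the law $2\sin(\Omega\rho/2)$ until it saturates, unless
the damping is light. The constant of the cell theorem thus becomes about $0.805N$ for Mamba's initial
decay rates and stays bounded for geometric ones. A certificate that knows the true range can replace
the cancellation factor by $2/\pi$ times its logarithm, and to leading order it can do no better. We
leave open which lightly damped spectra need the extra logarithm, and what replaces $\Omega$ when the
rotation rates depend on the input.

\section*{Use of generative AI}

This paper was prepared by Claude (Anthropic). Its proofs have not been machine-checked.

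\appendix

\section{The lower bounds and their proofs}
\label{app:lower}

For $0<\alpha\le\pi/2$ we put $\zeta=-ie^{i\alpha}$ and $e_\alpha(s)=\zeta e^{-\zeta s}$. Then
$\re\zeta=\sin\alpha$ and $\|e_\alpha\|_1=1/\sin\alpha$. All distances are taken in $L^1(0,\infty)$.

\subsection{Approximation and wave packets}

The first lemma is a quantitative form of the duality argument for the M\"untz--Sz\'asz theorem
\cite[Chapter~15]{rudin}.

\begin{lemma}[Approximation of an oscillation]
\label{lem:approx}
For $1/(8\Omega)\le\alpha\le1/(4\kappa)$ and $y\in\R$,
\[
  \dist(T_ye_\alpha,\cE)\lesssim\Omega\exp\bigl(-\alpha(1-4\kappa^2\alpha^2)Q(y)\bigr).
\]
\end{lemma}

\begin{proof}
By the Hahn--Banach theorem it suffices to bound $\int\varphi\,T_ye_\alpha$ for $|\varphi|\le1$ with
$\int\varphi f=0$ for all $f\in\cE$. This integral is $U(\zeta e^{y})$, where
$U(z)=z\int_0^\infty\varphi(s)e^{-zs}\,ds$. The function $U$ is analytic for $\re z>0$ and vanishes at
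the $a_n$, with multiplicity. With $\varepsilon=1/(8\Omega)$ it satisfies $|U|\le1/\sin\varepsilon$ in
the sector $|\arg z|\le\pi/2-\varepsilon$.

The quotient $U/\cB$ is analytic in this sector. It is bounded there, since $|\cB|$ tends to $1$ at
the origin and at infinity. On the boundary rays $|\cB|\ge e^{-1/4}$ by Lemma~\ref{lem:blaschke}. The
Phragm\'en--Lindel\"of principle gives $|U|\lesssim\Omega|\cB|$ in the sector. Finally
$|\cB(\zeta e^{y})|=1/|\cB(ie^{y+i\alpha})|$, and Lemma~\ref{lem:blaschke} gives the claim.
\end{proof}

We write $\hat W(\xi)=\int W(y)e^{-i\xi y}\,dy$ and $\cM f(\xi)=\int_0^\infty f(s)s^{-i\xi}\,ds$. We use
Bernstein's inequality in the following form \cite[Chapter~11]{boas}. If $p\in L^1(\R)$ and $\hat p$
vanishes outside $[-\mu,\mu]$, then $\|p'\|_1\le\mu\|p\|_1$.

\begin{lemma}[Wave packet]
\label{lem:packet}
Let $\sigma>0$, let $W\ge0$ be integrable with $\hat W=0$ outside $[-\mu,\mu]$, and put
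\begin{equation}
\label{eq:packet}
  f=\int_{\R}W(y)e^{-i\sigma y}\,T_ye_\alpha\,dy .
\end{equation}
Then $\cM f$ vanishes outside $[\sigma-\mu,\sigma+\mu]$, and for $0\le r\le\pi/\sigma$
\[
  \|f\|_1\ge|\cM f(\sigma)|\ge e^{-\sigma\alpha}\|W\|_1,
  \qquad
  \|T_rf-f\|_1\ge\bigl(S(\sigma r)-\mu r\bigr)\|f\|_1 .
\]
\end{lemma}

\begin{proof}
Euler's integral gives $\cM(T_ye_\alpha)(\xi)=(\zeta e^{y})^{i\xi}\,\Gamma(1-i\xi)$, hence
\[
  \cM f(\xi)=\hat W(\sigma-\xi)\,e^{(\pi/2-\alpha)\xi}\,\Gamma(1-i\xi).
\]
This gives the support. It also gives the first bound, because
$|\Gamma(1-i\sigma)|^2=\pi\sigma/\sinh\pi\sigma\ge e^{-\pi\sigma}$. The function
$p(x)=e^{-i\sigma x}e^{x}f(e^{x})$ has $\hat p(\xi)=\cM f(\sigma+\xi)$. Bernstein's inequality gives
\[
  \|T_rf-e^{i\sigma r}f\|_1=\|p(\cdot+r)-p\|_1\le\mu r\|f\|_1,
\]
and $|e^{i\sigma r}-1|=S(\sigma r)$ gives the second bound.
\end{proof}

\subsection{Proof of the lower bound}
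\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We rescale $A$ so that $Q(0)=\Omega$. Both bounds come from~\eqref{eq:test}, whose runs have the form
stated in the theorem. Since the $T_r$ are isometries, the triangle inequality
extends~\eqref{eq:test} to
\begin{equation}
\label{eq:steps}
  \|T_rf_0-f_0\|_1\le j\,\cG(A,\rho)\|f_0\|_1\qquad(f_0\in\cE,\ j\in\mathbb{N},\ |r|\le j\rho).
\end{equation}

\emph{The sharp bound.} We may assume $\delta\le1/10$, by enlarging the implied constant, and
$\rho\le\pi/\Omega$, by monotonicity. Put
\[
  \alpha=\frac{\delta}{\kappa},\qquad \sigma=(1-5\delta)\Omega,\qquad
  J=\lceil3\Omega\alpha\rceil+1,\qquad W(y)=\Bigl(\frac{\sin\kappa y}{\kappa y}\Bigr)^{2J},
\]
and let $f$ be the packet~\eqref{eq:packet}. We have $\Omega\alpha\delta=\ell$, so
$1\le\Omega\alpha\le\Omega$ and $J\le5\Omega\alpha$. Lemma~\ref{lem:packet} applies with
$\mu=2J\kappa\le10\delta\Omega$. Since $\|W\|_1\gtrsim1/(\kappa\sqrt J)\gtrsim1/(\kappa\Omega)$, it
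gives $\|f\|_1\gtrsim e^{-\sigma\alpha}/(\kappa\Omega)$.

We next show that $f$ is close to $\cE$. The second part of Lemma~\ref{lem:blaschke} gives
$Q(y)\ge\Omega(1-\min(1,\kappa^2y^2))$. By Lemma~\ref{lem:approx},
\[
  \dist(T_ye_\alpha,\cE)\lesssim
  \Omega\,e^{-\Omega\alpha(1-4\delta^2)}\,e^{\Omega\alpha\min(1,\kappa^2y^2)} .
\]
We have $(\sin u/u)^2\le e^{-\min(1,u^2)/3}$ for all $u$. This follows from the product formula for
the sine when $|u|\le\pi$, and from $|\sin u|\le1$ otherwise. Our choice of $J$ therefore gives
$W(y)e^{\Omega\alpha\min(1,\kappa^2y^2)}\le(\sin\kappa y)^2/(\kappa y)^2$, whose integral is
$\pi/\kappa$. The distance to $\cE$ is a continuous seminorm, so integration against $W$ gives
\[
  \frac{\dist(f,\cE)}{\|f\|_1}\lesssim\Omega^2e^{-\Omega\alpha(5\delta-4\delta^2)}
  \le\Omega^2e^{-4\ell}\le\Omega^{-2}.
\]

Let $f_0\in\cE$ be nearest to $f$, and put $j=\lceil\Omega^{-2}/\rho\rceil$ and $r=j\rho$. Either $j=1$
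or $r\le2\Omega^{-2}$, so $\Omega^{-2}\le r\le\pi/\Omega$. By~\eqref{eq:steps} and
Lemma~\ref{lem:packet},
\[
  j\,\cG(A,\rho)\bigl(1+O(\Omega^{-2})\bigr)\ge S(\sigma r)-\mu r-O(\Omega^{-2})
  \ge S(\Omega r)-O(\delta\Omega r),
\]
where we used $\delta\ge\Omega^{-1/2}$. Hence $j\,\cG(A,\rho)\ge(1-O(\delta))S(\Omega r)$. This is the
claim if $j=1$. If $j>1$, then $\Omega r\le2/\Omega$, and the claim follows from
$S(\Omega r)\ge(1-\Omega^{-2})\Omega r\ge(1-\Omega^{-2})\,jS(\Omega\rho)$.

\emph{The bound for every matrix.} For any $0<\alpha\le\pi/2$, put $\lambda=\sin\alpha$ and
$r=6\lambda$. Testing against $e^{-\bar\zeta s}$, which has modulus at most $1$, gives
\begin{equation}
\label{eq:single}
  \|T_re_\alpha-e_\alpha\|_1=\|e_\alpha-T_{-r}e_\alpha\|_1
  \ge\Bigl|\frac{1}{2\lambda}-\frac{1}{2\lambda+(e^{r}-1)\bar\zeta}\Bigr|
  \ge\frac{1}{4\lambda}=\frac{\|e_\alpha\|_1}{4}.
\end{equation}
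Let $K\ge1$ be a large absolute constant. If $\Omega\le4K\kappa$, we take $\sin\alpha=1/\kappa$. A
dilate $f_0$ of $e_\alpha$ then lies in $\cE$, by the definition of $\kappa$, and it also
satisfies~\eqref{eq:single}. If $\Omega>4K\kappa$, we take $\alpha=K/\Omega$. Lemma~\ref{lem:approx}
gives $f_0\in\cE$ with $\|f_0-e_\alpha\|_1/\|e_\alpha\|_1\lesssim Ke^{-3K/4}$, and we fix $K$ so that
this ratio is at most $1/20$. In both cases $r\lesssim1/\Omega$ and
$\|T_rf_0-f_0\|_1\ge\|f_0\|_1/7>0$. Now~\eqref{eq:steps} with $j=\lceil r/\rho\rceil$ gives
$\cG(A,\rho)\ge1/(7j)\gtrsim\min(1,\Omega\rho)$.
\end{proof}

\subsection{The lightly damped example}
\label{app:log}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
We start from a Riesz product \cite[Chapter~V]{zygmund} and let its coefficients rotate slowly, so
that its mass grows for a long time. For a large integer $d$ we put $\nu=3^{d+1}$ and
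\[
  f(s)=e^{-s/20}\prod_{j=1}^{d}\bigl(1+e^{is/d}\cos(3^js)\bigr),\qquad f_1(s)=e^{i\nu s}f(s).
\]
Both are combinations of functions $e^{-s/20+i\omega s}$. Each frequency $\omega$ is a sum
$\sum_{j=1}^{d+1}\epsilon_j3^j$ with $\epsilon_j\in\{0,\pm1\}$, plus a number in $[0,1]$ that the
$\epsilon_j$ determine. These sums are distinct multiples of $3$, so the frequencies are at least $2$
apart. They include $\nu$ and lie in $[-2\nu,2\nu]$.

Let $A$ be a real matrix with simple eigenvalues that form the set of all $-1/20\pm i\omega$. Then
$f,f_1\in\cE$ and $\nu\lesssim\kappa\lesssim\nu$. In~\eqref{eq:Q}, the separation of the frequencies
gives $Q(y)\lesssim e^{y}$. For $e^{y}\ge4\nu$, each of the $O(\nu)$ terms is $O(1/\nu)$. Hence
$\Omega\lesssim\nu$.

No nontrivial sum $\sum_j\epsilon_j3^j$ vanishes. For $c\in\{1,2\}$, the product
$\prod_{j=1}^{d}(P+R\cos(3^jcs))$ therefore has mean $P^d$ over every interval of length $2\pi$. For
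$0\le s\le d/20$, factor $j$ of $f$ has modulus at most $1.05+\cos(3^js)$, so
\[
  \int_0^{d/20}|f|\lesssim d\,1.05^{d}\le d\,e^{d/20}.
\]
For $|s-\pi d/2|\le\pi$ we have $|e^{is/d}-i|\le\pi/d$. Since $\sqrt{1+x}\ge1+0.4x$ on $[0,1]$, the
same factor then has modulus at least
\[
  \sqrt{1+\cos^2(3^js)}-\pi/d\ge1.2-\pi/d+0.2\cos(2\cdot3^js)>0 .
\]
This gives $\|f\|_1\gtrsim e^{-\pi d/40}\,1.2^{d}\ge e^{d/10}$. For large $d$, at least half of the
mass of $f$ thus lies beyond $d/20$, and $\|sf\|_1\ge(d/40)\|f\|_1$.

Finally $(sf_1)'-e^{i\nu s}(sf)'=i\nu sf_1$ and $|f_1|=|f|$. One of the two functions, which we call
$f_0$, therefore satisfies $\|(sf_0)'\|_1\ge(\nu d/80)\|f_0\|_1$. As $\rho\to0$, the quotient
$(T_\rho f_0-f_0)/\rho$ tends pointwise to $(sf_0)'$. Fatou's lemma and~\eqref{eq:test} give
$\liminf_{\rho\to0}\cG(A,\rho)/\rho\ge\nu d/80\gtrsim\kappa\log\kappa$.
\end{proof}

\subsection{The lower bound for certificates}
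\label{app:cert}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:cert}]
Put $\sigma=2(\Lambda-1)/\pi$ and $r=\min(\rho,\pi/\sigma)$, and fix $0<\mu<\sigma$. Let $W$ be the
Fej\'er kernel with $\|W\|_1=1$ and $\hat W=0$ outside $[-\mu,\mu]$. Let $f$ be the
packet~\eqref{eq:packet} with $\alpha=\pi/2$, so that $e_\alpha(s)=e^{-s}$. For a phase $\theta$ we put
\[
  f_\theta=\re(e^{i\theta}f)=\int_{\R}W(y)\cos(\theta-\sigma y)\,T_ye_\alpha\,dy .
\]
Lemma~\ref{lem:packet} gives $\cM f(-\sigma)=0$, so for every $\theta$
\[
  \|f_\theta\|_1\ge|\cM f_\theta(\sigma)|=\tfrac12|\cM f(\sigma)|\ge\tfrac12e^{1-\Lambda}>e^{-\Lambda}.
\]
By the same lemma and averaging over $\theta$, some phase satisfies
$\|T_rf_\theta-f_\theta\|_1\ge(S(\sigma\rho)-\mu r)\|f_\theta\|_1$.

We truncate the integral for $f_\theta$, split its domain into short intervals and freeze $T_ye_\alpha$
on each. Since $y\mapsto T_ye_\alpha$ is continuous and bounded in $L^1$, this approximates $f_\theta$
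in $L^1$ by real sums $\sum_nC_ne^{-\lambda_ns}$ with $\sum_n|C_n|/\lambda_n\le\|W\|_1=1$. We take
$A=-\operatorname{diag}(\lambda_n)$ and $V=\{\pm(1,\dots,1)\}$. Then $\Ybox\le1$, and
Lemma~\ref{lem:integral} gives $Y>e^{-\Lambda}$ once the approximation is close enough. In the limit
the same lemma gives $\cH(\Lambda,\rho)\ge S(\sigma\rho)-\mu r$, and we let $\mu\to0$.
\end{proof}

\end{document}
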